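# Optimal Estimation Error for AUC Optimization from Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AUC optimization from two unlabeled samples whose unknown proportions of positive data differ by $\Delta$. For a model of dimension $d$ and samples of size at least $k$, the known estimation error bound has order $\varepsilon=\sqrt{d/k}/\Delta$. We propose a learner that ignores pairs whose scores are both low or both high. Up to logarithmic factors, its error is at most $\varepsilon^2+\min\{\varepsilon,(\varepsilon^2R^*)^{1/3}\}$, where $R^*$ is the best clean risk in the model. The learner knows neither $R^*$ nor the proportions, and a similar guarantee holds for kernel models. For linear models and proportions bounded away from zero and one, we prove a lower bound that matches up to a constant factor, logarithms included. We also show that ordinary empirical risk minimization can have error of order $\varepsilon$ even when $R^*=0$.

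## 1 Introduction

Ranking relevant documents above irrelevant ones is a basic task in text processing, and labels for it are often unavailable. A cheap substitute is to split unlabeled documents into two groups using a few keywords. Charoenphakdee et al. (2019b) modeled the groups as two mixtures of the positive and negative classes. With a symmetric loss, the corrupted and clean AUC risks then have the same minimizers (Menon et al., 2015; Charoenphakdee et al., 2019a). Their main theorem bounds the estimation error of empirical risk minimization (ERM) by a Rademacher complexity and a confidence term, divided by the gap $\Delta$ between the proportions.

To our knowledge, this rate has not been improved. Xie et al. (2024a,b) obtained bounds of the same order $1/(\Delta\sqrt k)$ for kernel models in several weakly supervised settings. Fast rates for ranking are known when the class-posterior probability has a well-spread distribution (Clémençon et al., 2008; Clémençon and Robbiano, 2011). That condition fails for corrupted separable data, where the posterior takes only two values. Classification does have fast rates under bounded noise (Massart and Nédélec, 2006). However, a classifier gives a two-valued score, which need not belong to the model, and whose AUC risk can be of order $\sqrt{R^*}$ when the best risk is $R^*$.

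This paper determines how small the estimation error can be made. For a fixed positive level of corruption, and omitting logarithms, the answer is as follows.

| | $R^*\le\varepsilon^4$ | $\varepsilon^4\le R^*\le\varepsilon$ | $R^*\ge\varepsilon$ |
|---|---|---|---|
| Earlier bound | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| Our upper and lower bounds | $\varepsilon^2$ | $(\varepsilon^2R^*)^{1/3}$ | $\varepsilon$ |

In particular, the familiar optimistic rate $\varepsilon^2+\varepsilon\sqrt{R^*}$ is unattainable under corruption.

The difficulty comes from pairs of documents with the same true class. A symmetric loss cancels these pairs in expectation, but they still contribute variance, and ERM can overfit them. We remove most of them by trimming both ends of the ranking in a way that preserves symmetry. The amount of trimming is selected by a penalty in the spirit of sample variance penalization (Maurer and Pontil, 2009), and the analysis uses localization (Bartlett et al., 2005). The reversed partial AUC of Xie et al. (2024a) also discards data, but it targets examples with a large loss.

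## 2 Preliminaries

This section fixes the notation and recalls the AUC risk.

### 2.1 Notation

Let $P$ and $N$ be the positive and negative class-conditional distributions on $\mathcal X$. We write $Qf=\int f\,dQ$ and $q(Q,Q')=\iint q(x,x')\,dQ(x)\,dQ'(x')$. The letters $C,c$ denote positive universal constants that may change from line to line, while $C_\kappa,c_\kappa$ may depend on $\kappa$. Put
$$\operatorname{Log}x=1+\log\max\{x,1\},\qquad h(r)=\sqrt{r\operatorname{Log}(1/r)},\qquad h(0)=0.$$
The function $h$ is increasing. We make the usual measurability assumptions on suprema.

### 2.2 Symmetric Losses and the AUC Risk

Throughout, $\ell:\mathbb R\to[0,1]$ is nonincreasing and symmetric, normalized so that $\ell(z)+\ell(-z)=1$. Examples are the zero-one loss $\ell_{01}(z)=(1-\operatorname{sign}z)/2$, the ramp loss, and the sigmoid loss $1/(1+e^z)$.

For a scorer $g:\mathcal X\to\mathbb R$, let $\ell_g(x,x')=\ell(g(x)-g(x'))$. Given a model $\mathcal G$, the clean AUC risk, its best value, and the estimation error are
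$$R(g)=\ell_g(P,N),\qquad R^*=\inf_{g\in\mathcal G}R(g),\qquad \mathcal E(g)=R(g)-R^*.$$

## 3 Problem Formulation

We use the sampling model of Charoenphakdee et al. (2019b). The learner receives two independent i.i.d. samples, of sizes $n$ and $m$, from
$$A=\theta P+(1-\theta)N,\qquad B=\theta'P+(1-\theta')N,$$
where $\theta>\theta'$ are unknown. Let $\hat A,\hat B$ be the empirical measures, and set
$$k=\min\{n,m\},\qquad\Delta=\theta-\theta',\qquad\eta=1-\Delta.$$
The corrupted risk and its empirical version are $L(g)=\ell_g(A,B)$ and $\hat L(g)=\ell_g(\hat A,\hat B)$.

If $q(x,x')+q(x',x)=1$, then $q(P,P)=q(N,N)=1/2$. Expanding the mixtures therefore gives the identity of Charoenphakdee et al. (2019a):
$$q(A,B)=\Delta\,q(P,N)+\eta/2.\tag{1}$$

**Theorem 1** (Charoenphakdee et al., 2019b). *Let $\bar g$ minimize $\hat L$ over $\mathcal G$. With probability at least $1-\delta$,*
$$\mathcal E(\bar g)\le\frac{2\omega}{\Delta},\qquad \omega=2\mathfrak R+\sqrt{\frac{(n+m)\log(1/\delta)}{2nm}},$$
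*where $\mathfrak R$ is the bipartite Rademacher complexity of $\{\ell_g:g\in\mathcal G\}$ under $A$ and $B$.*

Here $\omega$ serves as a bound on $\sup_g|\hat L(g)-L(g)|$.

## 4 Proposed Framework

This section describes the learner. It first minimizes a penalized trimmed risk and then compares the result with ERM.

### 4.1 Symmetric Trimming

Define the gate $\gamma(z)=1-(1-2\ell(z))_+^2$. It is nonincreasing, takes values in $[0,1]$, and satisfies
$$\gamma(z)=1\ \text{ for }z\le0,\qquad \gamma\le4\ell.\tag{2}$$
Consider triples $\tau=(g,s,t)$ with $g\in\mathcal G$. The thresholds $s,t$ range over the smallest closed interval containing all values of all scorers in $\mathcal G$. Let
$$a_\tau(x)=\gamma(g(x)-s),\qquad b_\tau(x)=\gamma(t-g(x)),\qquad \mu_\tau=(1-a_\tau)(1-b_\tau).$$
For the zero-one loss, these are the indicators of the low region $\{g\le s\}$, the high region $\{g\ge t\}$, and the middle region $\{s<g<t\}$. The pair weight and the trimmed loss are
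$$w_\tau(x,x')=\big(1-a_\tau(x)a_\tau(x')\big)\big(1-b_\tau(x)b_\tau(x')\big),\qquad q_\tau=w_\tau\ell_g+\frac{1-w_\tau}2.$$
Thus two low points, or two high points, count as a tie. Since $q_\tau(x,x')+q_\tau(x',x)=1$, Eq. (1) still applies.

Define $R(\tau)$, $L(\tau)$ and $\hat L(\tau)$ by substituting $q_\tau$ for $\ell_g$. The mass of the middle region and its estimate are
$$W(\tau)=\tfrac12(A\mu_\tau+B\mu_\tau),\qquad \hat W(\tau)=\tfrac12(\hat A\mu_\tau+\hat B\mu_\tau).$$

### 4.2 Selecting the Scorer and the Thresholds

The learner takes a penalty function $\phi$ and a number $\omega$. Both describe the complexity of the model and are specified in Section 5.

> **Algorithm 1: Trimmed AUC optimization**
>
> 1. Find $\tilde\tau=(\tilde g,\tilde s,\tilde t)$ minimizing $\hat L(\tau)+8\phi\big(\hat L(\tau)\hat W(\tau)\big)$.
> 2. Find $\bar g\in\mathcal G$ minimizing $\hat L(g)$.
> 3. Let $\hat\omega(g)=\min\{\omega,2\phi(\hat L(g))\}$. If $\hat L(\tilde g)\le\hat L(\bar g)+2\hat\omega(\tilde g)$, return $\hat g=\tilde g$. Otherwise return $\hat g=\bar g$.

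The output belongs to $\mathcal G$, since the thresholds are used only in training. We assume that the minima are attained. With an optimization error $\xi$, the same proofs give an additional term $C\xi/\Delta$.

## 5 Theoretical Analysis

In this section, we bound the error of Algorithm 1 and show that the bound is optimal. The proofs are in Appendices A and B.

### 5.1 Estimation Error Bound

The first lemma describes what trimming preserves and what it costs.

**Lemma 2** (Trimming). *For every $\tau=(g,s,t)$,*

*(a) $R(g)\le2R(\tau)$;*

*(b) $w_\tau(Q,Q)\le2Q\mu_\tau+8R(\tau)$ for $Q\in\{P,N\}$.*

*Moreover, (c) for every $g\in\mathcal G$ and $u\in(0,1)$, some $\tau=(g,s,t)$ has $W(\tau)\le u$ and $R(\tau)\le5R(g)/u$.*

For the analysis, attach to each observation its hidden class $y\in\{-1,1\}$, and write $z=(x,y)$. Define
$$e_\tau(z,z')=q_\tau(x,x')\mathbf 1\{y>y'\}+\tfrac12w_\tau(x,x')\ell_g(x,x')\mathbf 1\{y=y'\},$$
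and $e'_\tau(z,z')=e_\tau(z',z)$. Let $\mathcal F$ consist of all the $[0,1]$-valued functions
$$\ell_g,\quad q_\tau,\quad e_\tau,\quad e'_\tau,\quad \tfrac12(\mu_\tau(x)+\mu_\tau(x')).$$
Write $\hat{\mathbb E}f$ for the average of $f$ over the $nm$ sample pairs, and $\mathbb Ef$ for its expectation. With $k$ independent pairs, define
$$Z(r)=\mathbb E\sup_{f\in\mathcal F:\ \mathbb Ef\le r}\Big|\frac1k\sum_{i=1}^kf(z_i,z_i')-\mathbb Ef\Big|.$$
By symmetrization, $Z(r)$ is at most twice a local Rademacher complexity.

**Lemma 3** (Localized deviation bound). *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$|\hat{\mathbb E}f-\mathbb Ef|\le C\left(Z(r)+\sqrt{\frac{r\log(e/(r\delta))}k}+\frac{\log(ek/\delta)}k\right),$$
*where $r=\min\{1,2\max(\mathbb Ef,1/k)\}$.*

Let $\phi:[0,\infty)\to(0,\infty)$ be nondecreasing, with $\phi(r)/\sqrt r$ nonincreasing. We call $(\phi,\omega)$ *valid at level $\delta$* if, with probability at least $1-\delta$,
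$$|\hat{\mathbb E}f-\mathbb Ef|\le\phi(\mathbb Ef)\ \ \text{for all }f\in\mathcal F,\qquad \sup_{g\in\mathcal G}|\hat L(g)-L(g)|\le\omega.\tag{3}$$
Lemma 3 supplies $\phi$, and one can always take $\omega=\phi(1)$. Any other uniform deviation bound can serve as $\omega$ after a union bound.

**Theorem 4** (Estimation error bound). *Let $(\phi,\omega)$ be valid at level $\delta$, and let $\rho>0$ be the unique solution of $\phi(\rho)=\Delta\rho$. With probability at least $1-\delta$, Algorithm 1 satisfies both $\mathcal E(\hat g)\le4\omega/\Delta$ and*
$$\mathcal E(\hat g)\le C\left(\rho+\frac{\phi(R^*)}\Delta+\min\left\{\frac{\phi(\eta)}\Delta,\ \inf_{x>0}\Big[\frac{\eta R^*}x+\frac{\phi(x)}\Delta\Big]\right\}\right).\tag{4}$$

The first inequality shows that, for every model, the algorithm loses at most a factor of two against the uniform deviation bound behind Theorem 1. The improvement is in (4). To make it explicit, define
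$$\Psi_0(\varepsilon,\eta,r)=\varepsilon^2+\varepsilon\sqrt r+\min\big\{\varepsilon\sqrt\eta,\ (\varepsilon^2\eta r)^{1/3}\big\},$$
$$\Psi(\varepsilon,\eta,r)=\varepsilon^2\operatorname{Log}(1/\varepsilon)+\varepsilon h(r)+\varepsilon\min\big\{h(\eta),\ h(\eta r/\varepsilon)^{2/3}\big\}.$$
For $\varepsilon\le1$ we have $h(x)^2\le3(x+\varepsilon^3)\operatorname{Log}(1/\varepsilon)$, and hence $\Psi_0\le\Psi\le C\operatorname{Log}(1/\varepsilon)\Psi_0$.

**Corollary 5** (Finite-dimensional models). *Suppose that the class $\{(x,x')\mapsto g(x)-g(x')\}$ has pseudo-dimension at most $d$, where $d\ge1$. For the zero-one loss, it suffices that the sets $\{(x,x'):g(x)>g(x')\}$ have VC dimension at most $d$. Let*
$$\nu=\frac{d+\log(1/\delta)}k,\qquad \phi(r)=C_0\big(\sqrt\nu\,h(r)+\nu\operatorname{Log}(1/\nu)\big),\qquad\omega=\phi(1),$$
*where $C_0$ is a sufficiently large universal constant. If $\varepsilon=\sqrt\nu/\Delta\le1$, then with probability at least $1-\delta$,*
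$$\mathcal E(\hat g)\le C\,\Psi(\varepsilon,\eta,R^*).$$

**Corollary 6** (Norm-bounded models). *Let $\ell$ be the sigmoid loss, let $|g|\le\Lambda$ for all $g\in\mathcal G$, and let $\Gamma\ge\log(e+\Lambda)$. Suppose that on any $2k$ points, and for all $\alpha\in[k^{-1/2},1]$, the model has a sup-norm $\alpha$-cover of size at most $\exp(\Gamma/\alpha^2)$. Let*
$$\nu=\frac{\Gamma\log^2(ek)+\log(1/\delta)}k,\qquad\phi(r)=C_0(\sqrt{\nu r}+\nu),\qquad\omega=\phi(1).$$
*If $\varepsilon=\sqrt\nu/\Delta\le1$, then with probability at least $1-\delta$,*
$$\mathcal E(\hat g)\le C\,\Psi_0(\varepsilon,\eta,R^*).$$

In neither corollary does the algorithm use $\theta$, $\theta'$ or $R^*$.

For example, a ball of radius $\Lambda\ge1$ in a kernel space with kernel bounded by one satisfies the covering assumption with $\Gamma=C\Lambda^2\log(e\Lambda k)$ (Zhang, 2002). Suppose that a unit-norm function separates the classes with margin $\beta$. Taking $\Lambda=2\log(ek)/\beta$ gives $R^*\le k^{-2}\le\varepsilon^4$. The risk is then $\tilde O(1/(\beta^2\Delta^2k))$, the square of the earlier rate $\tilde O(1/(\beta\Delta\sqrt k))$.

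### 5.2 Lower Bounds

In this subsection, $\mathcal G$ is the class of linear scorers on $\mathbb R^d$, and $\varepsilon=\sqrt{d/k}/\Delta\le1$.

**Theorem 7** (Minimax lower bound). *Let $d\ge16$, $r\in[0,1]$, and $\lim_{z\to\infty}\ell(z)=0$. Consider any learner. It may be randomized, know $\theta,\theta',r$, and return a scorer $\hat g$ outside $\mathcal G$. There exist $P,N$ with $R^*\le r$ such that, with probability at least $1/7$,*

*(a) $\mathcal E(\hat g)\ge c_\kappa\Psi(\varepsilon,\eta,r)$, if $\theta,\theta'\in[\kappa,1-\kappa]$ with $\kappa>0$;*

*(b) $\mathcal E(\hat g)\ge c\,\Psi_0(\varepsilon,\eta,r)$, if $\theta'=1-\theta>0$.*

At any fixed level $\delta<1/7$, part (a) and Corollary 5 determine the minimax error up to a constant factor, jointly in $n,m,d,\Delta$ and $r$. Part (b) shows optimality up to one logarithm for every gap $\Delta\in(0,1)$, including nearly clean data.

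The last theorem shows that a sharper analysis of ERM could not have given these rates.

**Theorem 8** (ERM is suboptimal). *Let $\ell=\ell_{01}$, $d\ge2$, and $\theta,\theta'\in[\kappa,1-\kappa]$ with $\kappa>0$. There exist $P,N$ with $R^*=0$ such that, with probability at least $c_\kappa$, every minimizer $\bar g$ of $\hat L$ has $\mathcal E(\bar g)\ge c_\kappa\varepsilon$.*

## 6 Conclusion

Symmetric trimming reduces the estimation error of AUC optimization from corrupted labels from $\varepsilon$ to as little as $\varepsilon^2$, up to logarithms. Between these extremes, the optimal error grows as the cube root of the best clean risk. The learner needs a bound on the complexity of the model, which ERM does not, and we make no claim about its computational cost. The exact rate for one-sided corruption, such as $\theta=1$, is not settled here.

## A Proof of the Estimation Error Bound

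### A.1 Proof of Lemma 2

We omit the subscript $\tau$. Since $q$ is a convex combination of $\ell_g$ and $1/2$, we have $q\ge\min\{\ell_g,1/2\}\ge\ell_g/2$. This proves (a).

For (b), we first show that $q(x,x')\ge a(x)/4$.

- If $g(x')\le s$, then $a(x')=1$. Hence $1-w\ge a(x)$ and $q\ge a(x)/2$.
- If $g(x')\ge s$, then monotonicity and (2) give
$$\ell_g(x,x')\ge\ell(g(x)-s)\ge a(x)/4,\tag{5}$$
and we use $q\ge\min\{\ell_g,1/2\}$.

Comparing $g(x)$ with $t$ in the same way gives $q(x,x')\ge b(x')/4$. Thus $Pa\le4R(\tau)$ and $Nb\le4R(\tau)$.

Now $w(x,x')\le(1-b(x))+(1-b(x'))$ and $1-b\le\mu+a$. Therefore $w(P,P)\le2P\mu+8R(\tau)$. Exchanging $a$ and $b$ gives the bound for $N$.

For (c), choose quantiles $s,t$ such that
$$N(g>s)\le u\le N(g\ge s),\qquad P(g<t)\le u\le P(g\le t).$$
By (2), $\mu$ vanishes outside $\{s<g<t\}$. Hence $P\mu\le u$ and $N\mu\le u$, so $W(\tau)\le u$.

Integrating (5) with respect to $P\times N$ over $\{g(x')\ge s\}$ gives $u\,Pa\le4R(g)$. Likewise, $u\,Nb\le4R(g)$. Since $1-w(x,x')\le a(x)+b(x')$,
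$$R(\tau)\le R(g)+\tfrac12(Pa+Nb)\le5R(g)/u.\qquad\square$$

### A.2 Proof of Lemma 3

Fix $r$, and let $V=\sup_{\mathbb Ef\le r}|\sum_{i\le k}(f(z_i,z_i')-\mathbb Ef)|$, so that $\mathbb EV=kZ(r)$. The summands are centered, bounded by one, and have variance at most $r$. The inequality of Bousquet (2002) then states that
$$\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le(kr+2\mathbb EV)(e^\lambda-\lambda-1),\qquad\lambda\ge0.$$

Following Hoeffding (1963), write $\hat{\mathbb E}f$ as the average of $k^{-1}\sum_{i\le k}f(z_{\pi(i)},z'_{\pi'(i)})$ over all permutations $\pi,\pi'$ of the two samples. Then $k\sup_{\mathbb Ef\le r}|\hat{\mathbb E}f-\mathbb Ef|$ is at most an average of copies of $V$. By Jensen's inequality, its moment generating function at $\lambda\ge0$ is at most that of $V$. The Chernoff bound gives, with probability at least $1-e^{-x}$,
$$\sup_{\mathbb Ef\le r}|\hat{\mathbb E}f-\mathbb Ef|\le C\big(Z(r)+\sqrt{rx/k}+x/k\big).$$

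Apply this to every $r_j=2^{-j}\in[1/k,1]$ with $x_j=\log(2/(r_j\delta))$. The failure probabilities sum to at most $\delta$. For a given $f$, use the smallest $r_j\ge\max(\mathbb Ef,1/k)$. The claim follows because $Z(r)$ and $r\log(e/(r\delta))$ are nondecreasing on $(0,1]$. $\square$

### A.3 Proof of Theorem 4

We work on the event (3). The assumptions on $\phi$ imply that it is subadditive and that, for $\lambda\ge1$,
$$\phi(\lambda r)\le\sqrt\lambda\,\phi(r),\qquad \phi(r)\le\Delta\max\{\rho,\sqrt{r\rho}\}\le\Delta\Big(\frac r{4\lambda}+\lambda\rho\Big).\tag{6}$$
Taking $\lambda=1$ shows that, for $f\in\mathcal F$,
$$\mathbb Ef\le2\hat{\mathbb E}f+2\rho,\qquad\hat{\mathbb E}f\le2\mathbb Ef+2\rho.\tag{7}$$
The four quantities $L,\hat L,W,\hat W$ lie in $[0,1]$. Two applications of (7) therefore give, for each $\tau$,
$$LW\le4\hat L\hat W+6\rho,\qquad\hat L\hat W\le4LW+6\rho.\tag{8}$$

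**Step 1: the fluctuation of the trimmed risk.** Checking the cases $y>y'$, $y<y'$ and $y=y'$ gives
$$q_\tau(x,x')=\ell_{01}(y-y')+e_\tau(z,z')-e_\tau'(z,z').$$
Hence $\hat L(\tau)-O=\hat{\mathbb E}(e_\tau-e'_\tau)$, where $O=\hat{\mathbb E}\,\ell_{01}(y-y')$ does not depend on $\tau$. Also, $\mathbb E(e_\tau-e'_\tau)=\Delta R(\tau)$. By Lemma 2(b),
$$\begin{aligned}
\mathbb E(e_\tau+e_\tau')&=\Pr(y\ne y')R(\tau)+\tfrac12\theta\theta'w_\tau(P,P)+\tfrac12(1-\theta)(1-\theta')w_\tau(N,N)\\
&\le4R(\tau)+\theta\theta'P\mu_\tau+(1-\theta)(1-\theta')N\mu_\tau\\
&\le4R(\tau)+\theta'A\mu_\tau+(1-\theta)B\mu_\tau\\
&\le4R(\tau)+4L(\tau)W(\tau).
\end{aligned}$$
The last line uses $\max\{\theta',1-\theta\}\le\eta\le2L(\tau)$, where the second inequality follows from (1). Now (3), (8), and (6) with $\lambda=2$ in its second part yield
$$\begin{aligned}
|\hat L(\tau)-O-\Delta R(\tau)|&\le2\phi\big(4R(\tau)+16\hat L\hat W+24\rho\big)\\
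&\le4\phi(R(\tau))+8\phi(\hat L\hat W)+10\Delta\rho\\
&\le\tfrac12\Delta R(\tau)+8\phi(\hat L\hat W)+18\Delta\rho.
\end{aligned}\tag{9}$$

**Step 2: the penalized minimizer.** Let $J(\tau)=\hat L(\tau)-O+8\phi(\hat L\hat W)$, which $\tilde\tau$ minimizes. By (1) and (8),
$$\hat L\hat W\le4R(\tau)+2\eta W(\tau)+6\rho.$$
Together with (9) and (6), this gives
$$\tfrac12\Delta R(\tau)-18\Delta\rho\le J(\tau)\le C\big(\Delta R(\tau)+\phi(\eta W(\tau))+\Delta\rho\big).$$
Compare $\tilde\tau$ with the triple from Lemma 2(c), apply Lemma 2(a), and take the infimum over $g$. For every $u\in(0,1)$,
$$R(\tilde g)\le C\Big(\frac{R^*}u+\frac{\phi(\eta u)}\Delta+\rho\Big).\tag{10}$$

**Step 3: the comparison with ERM.** By (3), (6) and (7), every $g\in\mathcal G$ satisfies $|\hat L(g)-L(g)|\le\hat\omega(g)+2\Delta\rho$. If the test in the algorithm fails, then $\hat L(\bar g)<\hat L(\tilde g)-2\hat\omega(\tilde g)$ and $\hat\omega(\bar g)\le\hat\omega(\tilde g)$. It follows that $L(\bar g)\le L(\tilde g)+4\Delta\rho$. By (1), Ineq. (10) therefore holds for $\hat g$ in either case.

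In either case we also have $\hat L(\hat g)\le\hat L(g)+2\hat\omega(\hat g)$ for all $g\in\mathcal G$. Using $\hat\omega\le\omega$ and (3), we get $\Delta\mathcal E(\hat g)\le4\omega$, which is the first claim.

Next use $\hat\omega(\hat g)\le2\phi(\hat L(\hat g))$. Only scorers $g$ with $L(g)\le L(\hat g)$ need to be considered, so
$$\begin{aligned}
\Delta\mathcal E(\hat g)&\le2\phi(L(\hat g))+4\phi(\hat L(\hat g))\\
&\le C\big(\phi(\mathcal E(\hat g))+\phi(R^*)+\phi(\eta)+\Delta\rho\big).
\end{aligned}$$
Here we used (7) and $L(\hat g)\le\mathcal E(\hat g)+R^*+\eta$. By (6) with a large universal $\lambda$, the first term can be absorbed into the left side:
$$\mathcal E(\hat g)\le C\Big(\rho+\frac{\phi(R^*)+\phi(\eta)}\Delta\Big).\tag{11}$$

Ineq. (11) covers the first entry of the minimum in (4), and also all $x\ge\eta$ in the second entry. For $x<\eta$, use (10) with $u=x/\eta$. $\square$

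### A.4 Proof of Corollary 5

Suppose that $\{g-s\}$ shatters $x_1,\dots,x_{2j}$ with witnesses $r_1,\dots,r_{2j}$. Consider the patterns that select exactly one point from each pair $(x_{2i-1},x_{2i})$. They show that the difference class shatters these $j$ pairs with witnesses $r_{2i-1}-r_{2i}$. Hence $\{g-s\}$ has pseudo-dimension at most $2d+1$. For the zero-one loss, the same argument with zero witnesses bounds the VC dimensions of the sets $\{g\le s\}$ and $\{g\ge t\}$. In that case we also use
$$2\ell_g(x,x')=1-\mathbf 1\{g(x)>g(x')\}+\mathbf 1\{g(x')>g(x)\}.$$

Monotone transformations do not increase the pseudo-dimension. A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L_2(Q)$ covering numbers at most $(C/\alpha)^{Cd}$ at radius $\alpha\le1$, for every $Q$ (Haussler, 1995). Given the labels, each of the five types of functions in $\mathcal F$ is a fixed polynomial in $\ell_g$ and the values of $a_\tau,b_\tau$ at $x,x'$. So $\mathcal F$ satisfies a covering bound of the same form.

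For such a class, the expected supremum of the centered empirical averages over $\{f:\mathbb Ef^2\le\sigma^2\}$, with $\sigma\le1$, is at most
$$C\Big(\sigma\sqrt{d\operatorname{Log}(1/\sigma)/k}+d\operatorname{Log}(1/\sigma)/k\Big)$$
(Chernozhukov et al., 2014, Corollary 5.1). Taking $\sigma^2=\max\{r,\nu\}$ gives
$$Z(r)\le C\big(\sqrt\nu\,h(r)+\nu\operatorname{Log}(1/\nu)\big).$$
Moreover, we have $1/k\le\nu$, $\log(e/(r\delta))\le k\nu\operatorname{Log}(1/r)$, and $\log(ek/\delta)\le3k\nu\operatorname{Log}(1/\nu)$. By Lemma 3, $(\phi,\omega)$ is valid.

It remains to evaluate (4). Put $\rho_0=\varepsilon^2\operatorname{Log}(1/\varepsilon)$. Since $\nu=\Delta^2\varepsilon^2$ and $\Delta\log(1/\Delta)\le1$,
$$\phi(r)/\Delta\le C(\varepsilon h(r)+\rho_0).$$
As $\varepsilon h(\rho_0)\le\sqrt2\rho_0$, we get $\phi(\rho_0)\le C\Delta\rho_0$. The first part of (6) then gives $\rho\le C\rho_0$.

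Let $p=\eta R^*$. If $p=0$, let $x\downarrow0$ in (4). Otherwise set
$$V=\varepsilon h(p/\varepsilon)^{2/3}=\big(\varepsilon^2p\operatorname{Log}(\varepsilon/p)\big)^{1/3},\qquad x=p/V.$$
Then $1/x=(\varepsilon/p)^{2/3}\operatorname{Log}^{1/3}(\varepsilon/p)\le\max\{1,\varepsilon/p\}$. Consequently,
$$\varepsilon^2h(x)^2\le\varepsilon^2(p/V)\operatorname{Log}(\varepsilon/p)=V^2.$$
Thus $p/x+\varepsilon h(x)\le2V$, which proves the claim. $\square$

### A.5 Proof of Corollary 6

We use the square-root argument for smooth losses of Srebro et al. (2010). Call a $[0,1]$-valued function *root-Lipschitz* if its square root is Lipschitz. This property is preserved by products, and by sums that remain at most one.

The sigmoid loss is root-Lipschitz. So are $\gamma(z)=4\ell(z_+)\ell(-z_+)$ and $1-\gamma=(1-2\ell)_+^2$. Let primes on $a,b$ denote evaluation at $x'$. We have
$$1-aa'=(1-a)+a(1-a'),\qquad1-w=aa'+(1-aa')bb',$$
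and similarly for $1-bb'$. Hence, for fixed labels, every $f\in\mathcal F$ is root-Lipschitz in $(g(x),g(x'),s,t)$, with a universal constant.

Fix $k$ pairs. Let $\hat r$ be the supremum of the empirical means over $\mathcal F_r=\{f:\mathbb Ef\le r\}$, so that $\mathbb E\hat r\le r+Z(r)$. Cover the scorers and both thresholds at scale $\alpha$. The identity $|f_1-f_2|=|\sqrt{f_1}-\sqrt{f_2}|(\sqrt{f_1}+\sqrt{f_2})$ shows that $\mathcal F_r$ has an empirical $L_2$ cover of radius $C\alpha\sqrt{\hat r}$ and size $\exp(C\Gamma/\alpha^2)$. Its empirical $L_2$ radius is at most $\sqrt{\hat r}$.

Symmetrize, and chain over dyadic $\alpha\in[k^{-1/2},1]$. Each level, and the final remainder, contributes at most $C\sqrt{\hat r\Gamma/k}$. Therefore $Z(r)\le C\sqrt{\nu(r+Z(r))}$, which gives $Z(r)\le C(\sqrt{\nu r}+\nu)$. Since $\log(ek/\delta)\le k\nu$, Lemma 3 shows that $(\phi,\omega)$ is valid.

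Finally, $\phi(r)/\Delta\le C(\varepsilon\sqrt r+\varepsilon^2)$, so $\rho\le C\varepsilon^2$. In (4), take $x=(\eta R^*/\varepsilon)^{2/3}$, or let $x\downarrow0$ if $\eta R^*=0$. $\square$

## B Proof of the Lower Bounds

Symbols introduced in this appendix are local to it. We write $U_S$ for the uniform distribution on a finite set $S$.

For Theorem 7 we may assume $n\le m$. Indeed, the substitution $(P,N,\theta,\theta',g)\mapsto(N,P,1-\theta',1-\theta,-g)$ exchanges the samples and preserves the risk and the hypotheses.

### B.1 A Family of Hard Distributions

We hide some positive mass on random lines in a grid. Even when one point of a line is known, many lines remain possible, and this produces the logarithmic factors. The testing step uses the second moment method, as in Addario-Berry et al. (2010).

**Lemma 9.** *In the setting of Theorem 7, let $n\le m$. Let $M\ge2$ be an integer, and let $v>0$ and $p\ge0$ satisfy $v+p\le1$ and*
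$$\theta'v(M-1)\le1-\theta'.\tag{12}$$
*Assume at least one of*
$$\text{(I)}\ \ v^2\le\frac{(1-\theta')^2(1-\theta+\theta p)\,\varepsilon^2\log M}{1920\,M},\qquad\text{(II)}\ \ v\le\frac{(1-\theta')\Delta\varepsilon^2}{240}.$$
*Then, for every learner, there are $P,N$ with $R^*\le p+v/M$ and $\Pr(\mathcal E(\hat g)\ge v/16)\ge1/7$. If $p=0$ and (12) is an equality, then $R^*=0$.*

*Proof.* **Construction.** Put $D=\lfloor(d-1)/15\rfloor\ge d/30$ and $T=\lfloor\sqrt M\rfloor$. The support consists of a point $\star$ and the set of cells
$$\Omega=\{1,\dots,D\}\times\{0,\dots,T-1\}\times\{0,\dots,M-1\}.$$
We call the three coordinates the block, column and row. Draw $\alpha_i\in\{0,\dots,T-1\}$ and $\beta_i\in\{0,\dots,M-1\}$ independently and uniformly, and let
$$S=\{(i,j,t)\in\Omega:\ t\equiv\alpha_ij+\beta_i\pmod M\}.$$
Thus $S$ contains one line in each block and one cell in each column of that block. With $\lambda=\theta'v/(1-\theta')$, define
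$$P=(1-v-p)\delta_\star+pU_\Omega+vU_S,\qquad N=(1+\lambda)U_\Omega-\lambda U_S.$$
By (12), $u:=N(S)=(1-\lambda(M-1))/M$ lies in $[0,1/M]$, so $N$ is a distribution. The mixture $B$ does not depend on $S$, while
$$A=(1-\sigma)\delta_\star+\sigma U_\Omega+\zeta(U_S-U_\Omega),$$
where $\sigma=1-\theta+\theta(v+p)$ and $\zeta=\Delta v/(1-\theta')$.

To embed the support in $\mathbb R^d$, give $\star$ its own coordinate. Give each block 15 coordinates, which hold the monomials of degree at most four in $(j,t)$ and vanish outside that block. Then
$$g_S(\star)=1,\qquad g_S(i,j,t)=-(t-\alpha_ij-\beta_i)^2(t+M-\alpha_ij-\beta_i)^2$$
is a linear scorer. Since $0\le\alpha_ij+\beta_i<2M$, it is zero on $S$ and negative on $\Omega\setminus S$.

**The estimation error.** By symmetry of the loss, every scorer $g$ satisfies
$$R(g)=\frac12\sum_{x,x'}\min\{P(x)N(x'),P(x')N(x)\}+\sum_{x,x'}\big(P(x)N(x')-P(x')N(x)\big)_+\ell_g(x,x').$$
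The ratio $P/N$ is constant on each of $\{\star\}$, $S$ and $\Omega\setminus S$, and is nonincreasing in this order. So the second sum tends to zero along large multiples of $g_S$, and $R^*$ equals the first term. The same limit gives $R^*\le p+uv/2$, which proves both claims about $R^*$.

For $x\in S$ and $x'\in\Omega\setminus S$, we have $N(x)\le N(x')$ and $P(x)-P(x')=v/|S|$. Hence
$$\mathcal E(\hat g)\ge v(1-u)Y\ge vY/2,\qquad Y:=\ell_{\hat g}(U_S,U_{\Omega\setminus S}).\tag{13}$$

**Testing one cell.** Fix a cell $x$ in block $i$, and fix the lines in all other blocks. Let $A_0$ be obtained from $A$ by spreading the mass of block $i$ uniformly over that block. It does not depend on the line in block $i$.

Given $x\in S$, that line is uniform among the $T$ lines through $x$. Write $A_\alpha$ for the distribution $A$ when its slope is $\alpha$. Two distinct such lines meet only at $x$, because $0<|(\alpha-\alpha')(j-j')|<M$ for distinct slopes and columns. We claim that
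$$\mathrm{TV}\Big(\frac1T\sum_\alpha A_\alpha^{\otimes n},\,A_0^{\otimes n}\Big)\le\frac18.\tag{14}$$
Note that $n/D\le30/(\varepsilon^2\Delta^2)$. Under (II), the distance is at most $n\zeta/D\le1/8$.

Under (I), we have $\xi:=n\zeta^2M/(D\sigma)\le(\log M)/64$. If the lines with slopes $\alpha,\alpha'$ share $I$ cells, then
$$\sum_{x'}\frac{A_\alpha(x')A_{\alpha'}(x')}{A_0(x')}=1+\frac{\zeta^2M}{D\sigma T}\Big(I-\frac TM\Big)\le e^{\xi I/(nT)}.$$
Here $I=T$ if $\alpha=\alpha'$, and $I=1$ otherwise. The $\chi^2$-divergence between the two laws in (14) is therefore at most
$$\frac{e^\xi-1}T+\big(e^{\xi/T}-1\big)\le\frac{2(e^\xi-1)}T\le\frac1{16}.$$
The last step uses $e^\xi\le(\sqrt M)^{1/32}\le1+(\sqrt M-1)/32\le1+T/32$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, this proves (14).

**From testing to ranking.** Let $Q$ be the law of all the data when $S$ is random, and let $Q_x$ be this law given $x\in S$. Averaging (14) over the other blocks shows that $\mathrm{TV}(Q_x,Q_{x'})\le1/4$ for cells in the same block. Since $Q$ is the average of $Q_{x'}$ over the $M$ cells in the column of $x$,
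$$\mathrm{TV}(Q_x,Q)\le\frac{M-1}{4M}.$$
The statistics $\ell_{\hat g}(\delta_x,U_\Omega)$ lie in $[0,1]$, and their average over $x\in\Omega$ is $1/2$. Consequently,
$$\begin{aligned}
\frac1{2M}+\frac{M-1}M\,\mathbb EY&=\mathbb E\,\ell_{\hat g}(U_S,U_\Omega)\\
&=\frac1{|\Omega|}\sum_{x\in\Omega}\mathbb E_{Q_x}\ell_{\hat g}(\delta_x,U_\Omega)\ \ge\ \frac12-\frac{M-1}{4M}.
\end{aligned}$$
Thus $\mathbb EY\ge1/4$. As $Y\le1$, we get $\Pr(Y\ge1/8)\ge1/7$. This also holds for some fixed $S$, and (13) finishes the proof. $\square$

### B.2 Proof of Theorem 7

It suffices to obtain each term of the bound separately, since we can then use the distribution for the largest term.

**Part (a).** Take $p=0$. Condition (I) follows from $v^2\le\kappa^3\varepsilon^2\log M/(1920M)$. Define
$$\rho_0=\varepsilon^2\operatorname{Log}(1/\varepsilon),\qquad\bar r=\min\{r,\varepsilon\},\qquad V=\varepsilon h(\bar r/\varepsilon)^{2/3}.$$
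Both $\rho_0$ and $V$ are at most $\varepsilon$. Since $r\le\bar r/\varepsilon\le1$ and $\eta\le1$, we have $\Psi(\varepsilon,\eta,r)\le\rho_0+2V$.

*The term $\rho_0$.* Let $M=\lceil C_\kappa/\rho_0\rceil$, and choose $v$ to give equality in (12). Then $\kappa/M\le v\le2/(\kappa M)$. For $C_\kappa\ge e$ we have $M\ge e/\varepsilon$, so $M\log M\ge C_\kappa/\varepsilon^2$. Hence $v\le1$ and (I) hold when $C_\kappa$ is large. Lemma 9 gives error $c_\kappa\rho_0$ with $R^*=0$.

*The term $V$.* We may assume $r>0$. Put $w=V/\bar r\ge(\varepsilon/\bar r)^{2/3}\ge1$. Then
$$V^2=\frac{\varepsilon^2\operatorname{Log}(\varepsilon/\bar r)}w\le\frac32\varepsilon^2h(1/w)^2.\tag{15}$$
If $Vw>1$, then $h(1/w)\le h(V)$, so (15) gives $V\le\frac32\varepsilon^2\operatorname{Log}(1/V)$. Considering $V\le\varepsilon^2$ and $V>\varepsilon^2$ separately gives $V\le3\rho_0$, and the previous case suffices.

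If $Vw\le1$, take $M=\lceil2w\rceil\le3w$ and $v=c_\kappa V$. Since $\log M\ge\frac23\operatorname{Log}w$, Ineq. (15) gives $\varepsilon^2\log M/M\ge4V^2/27$. Also, $vM\le3c_\kappa$. Thus (I) and (12) hold for small $c_\kappa$, and $R^*\le v/M\le\bar r$.

**Part (b).** If $\Delta\le1/2$, use (a) with $\kappa=1/4$. Otherwise $\theta'=\eta/2<1/4$, and (I) follows from $v^2\le c(\eta+p)\varepsilon^2/M$.

*The term $\varepsilon^2$.* Take $p=0$ and $v=(1-\theta')/(\theta'(M-1))$, where $M\ge2$ is the smallest integer for which (II) holds. Since (II) fails at $M=2$, this $v$ is at least half the right side of (II). Hence $v\ge c\varepsilon^2$, and $R^*=0$.

*The term $\varepsilon\sqrt r$.* We may assume $r\ge\varepsilon^2$. Take $M=2$, $p=r/2$ and $v=c\varepsilon\sqrt r\le r/2$. Then (I) and (12) hold, and $R^*\le r$.

*The term $V_0=\min\{\varepsilon\sqrt\eta,(\varepsilon^2\eta r)^{1/3}\}$.* We may assume $V_0\ge\varepsilon^2$. Take $p=0$, $w=\eta\varepsilon^2/V_0^2\ge1$, $M=\lceil2w\rceil$ and $v=cV_0$. Then $v^2\le3c^2\eta\varepsilon^2/M$ and $vM\le3c$, so (I) and (12) hold for small $c$. Finally, $R^*\le V_0/w=V_0^3/(\eta\varepsilon^2)\le r$. $\square$

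### B.3 Proof of Theorem 8

We construct a problem in which fitting noise among the negative points forces a linear scorer to misrank some positive points.

**Construction.** Put $D=d-1$ and $s=\sqrt{d/k}=\Delta\varepsilon\le1$. Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^D$. In $\mathbb R\times\mathbb R^D$, define
$$\star=(1,0),\qquad F=\{(1,\pm\mathbf e_i):i\le D\},\qquad o=(0,0),\qquad x_i=(-2i,\mathbf e_i).$$
Let $v=\alpha\varepsilon$, where $\alpha\in(0,1)$ will depend only on $\kappa$. Take
$$P=(1-v)\delta_\star+vU_F,\qquad N=\tfrac12\delta_o+\tfrac12U_{\{x_1,\dots,x_D\}},$$
and let $\Omega$ be the support of $N$. The first coordinate, denoted by $g^*$, has zero risk.

Let $\chi^2$ be the $\chi^2$-divergence of $\hat A\times\hat B$ from $A\times B$. There are $3D+2$ support points, so
$$\mathbb E\chi^2=\Big(1+\frac{3D+1}n\Big)\Big(1+\frac{3D+1}m\Big)-1\le15s^2.$$
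By the Cauchy–Schwarz inequality, every $f$ with $|f|\le1$ satisfies
$$|f(\hat A,\hat B)-f(A,B)|\le\chi\sqrt{(A\times B)(f\ne0)}.\tag{16}$$

**The gain from reordering negative points.** Let $\mathcal G_0$ be the set of linear scorers with $g(\star)=1$ and $g<1$ on $\Omega$. Define
$$H(g)=\sum_{x,x'\in\Omega}\big(\ell_g(x,x')-\tfrac12\big)\hat A(x)\hat B(x'),\qquad G=H(g^*)-\min_{g\in\mathcal G_0}H(g).$$
On $\Omega$, both $A$ and $B$ are proportional to $N$. Thus $\mathbb EH(g)=0$ for each fixed $g$, and (16) gives $0\le G\le\chi$.

For every $S\subseteq\Omega$, some $g\in\mathcal G_0$ equals $(\mathbf 1_S-\mathbf 1_S(o))/2$ on $\Omega$. For this scorer,
$$-2H(g)=\hat A(S)\hat B(\Omega)-\hat A(\Omega)\hat B(S).$$
Maximizing over $S$ yields
$$\mathbb EG\ge\frac14\sum_{i=1}^D\mathbb E\big|\hat A(x_i)\hat B(\Omega)-\hat A(\Omega)\hat B(x_i)\big|.$$

Suppose $n\le m$. In the other case, exchange the two samples in this paragraph. By Jensen's inequality, the $i$th expectation is at least $\kappa\,\mathbb E|X_i|/n$, where $X_i=n(\hat A(x_i)-\hat A(\Omega)N(x_i))$. This is a sum of $n$ independent centered variables bounded by one. Its variance is
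$$\sigma^2=n(1-\theta)N(x_i)(1-N(x_i))\ge\frac{n\kappa}{4D}\ge\frac\kappa4,$$
and $\mathbb EX_i^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\sigma^3/(\mathbb EX_i^4)^{1/2}\ge c_\kappa\sigma$. Summing over $i$, we obtain $\mathbb EG\ge c_\kappa s$.

We also have $\mathbb EG^2\le\mathbb E\chi^2\le15s^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c_\kappa$,
$$G\ge c_1s\quad\text{and}\quad\chi\le C_1s,\tag{17}$$
where $c_1,C_1$ depend only on $\kappa$, and not on $\alpha$.

**ERM exploits this gain.** Work on the event (17), and let $g_0$ minimize $H$ over $\mathcal G_0$. The function $\ell_{g_0}-\ell_{g^*}$ is supported on $\Omega\times\Omega$ and on pairs that meet $F$. The first part contributes $-G$ to $\hat L(g_0)-\hat L(g^*)$. The second part is antisymmetric, so its mean under $A\times B$ is $\Delta$ times its mean under $P\times N$, which is at most $\Delta v=\alpha s$. Its support has probability at most $2\alpha$. By (16),
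$$\hat L(g_0)-\hat L(g^*)\le\big(-c_1+\alpha+C_1\sqrt{2\alpha}\big)s.\tag{18}$$

For a scorer $g$ with weights $(w_0,\dots,w_D)$, let $I(g)=\{i\ge1:|w_i|\ge w_0\}$. Suppose that $|I(g)|\le\alpha D$. Then $w_0>0$, and $|g(x_i)+2iw_0|<w_0$ for $i\notin I(g)$. Hence $g$ and $g^*$ order the support identically outside $F\cup\{x_i:i\in I(g)\}$. This set has mass at most $\alpha$ under both $A$ and $B$. Since $L(g)\ge L(g^*)$, Ineq. (16) gives
$$\hat L(g)-\hat L(g^*)\ge-C_1\sqrt{2\alpha}\,s.\tag{19}$$

Choose $\alpha$ so that $\alpha+2C_1\sqrt{2\alpha}<c_1$. By (18) and (19), every empirical minimizer $\bar g$ has $|I(\bar g)|>\alpha D$. For each $i\in I(\bar g)$, one of the positive points $(1,\pm\mathbf e_i)$ has score at most $0=\bar g(o)$. Therefore
$$R(\bar g)\ge|I(\bar g)|\cdot\frac v{2D}\cdot N(o)\cdot\frac12\ge\frac{\alpha^2\varepsilon}8.\qquad\square$$
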